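\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\T}{\mathrm{T}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\vol}{vol}

\title{A short proof of the strong invariance and Lyapunov criteria for Lipschitz Cusco perturbations of maximal monotone operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
We give short proofs of the theorems of Adly, Hantoute and Nguyen that characterize the strong invariant sets and the strong $a$-Lyapunov pairs of $\dot x\in F(x)-A(x)$ in $\R^n$, where $F$ is Lipschitz Cusco and $A$ is maximal monotone. In both cases sufficiency follows by differentiating a minimum along the given solution. The proof also shows that the condition on singular subgradients in the Lyapunov criterion is redundant.
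\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

This paper concerns the differential inclusion
\begin{equation}\label{di}
\dot x(t)\in F(x(t))-A(x(t))\quad\text{a.e. }t\ge0,\qquad x(0)=x_0\in\overline{\dom A}.
\end{equation}
Throughout, $A:\R^n\rightrightarrows\R^n$ is maximal monotone and $F:\R^n\rightrightarrows\R^n$ is $L$-Lipschitz Cusco. The latter means that the values of $F$ are nonempty, convex and compact, and that each point of $F(x)$ lies within distance $L\|x-y\|$ of $F(y)$. The problem is to decide from $F$ and $A$ alone whether all solutions starting in a closed set $S$ stay there, and whether a lower semicontinuous function $V$ decreases along all solutions at a rate prescribed by a function $W$.

For $A=0$ the answers are the Hamiltonian inequalities in \cite[Chapter 4]{CLSW}; one-sided Lipschitz multifunctions are treated in \cite{DRW}. For monotone operators with no perturbation or a single-valued one, the subject goes back to Pazy \cite{P}. Kocan and Soravia \cite{KS} obtained criteria in the viscosity sense, and Adly, Hantoute and Th\'era \cite{AHT1,AHT2} obtained subdifferential criteria.

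Adly, Hantoute and Nguyen \cite{AHN} answered both questions for \eqref{di}. Their main strong invariance theorem \cite[Theorem 4.5]{AHN} applies to the closed sets $S\subset\overline{\dom A}$ whose nearest-point mapping $\Pi_S$ satisfies
\begin{equation}\label{cond}
\Pi_S(x)\subset\dom A\qquad\text{for all }x\in\dom A.
\end{equation}
Their proof uses the Clarke subdifferential of the distance function and Artstein's selection theorem \cite{Ar}, together with properties of solutions obtained by measurable selection. To reach their characterization of Lyapunov pairs \cite[Theorem 5.5]{AHN}, they approximate $W$ by Lipschitz functions and lift the system to $\R^{n+3}$. They then treat the horizontal and nonhorizontal normals to an epigraph separately, and finish with a priori estimates and continuation. Later work on related systems also passes through epigraphs; see \cite{STD} and \cite[Section 11]{Bot}.

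We prove both theorems under their original hypotheses, as Theorems \ref{inv} and \ref{lyap}. Given a solution $x(\cdot)$, we show that
\[
\min_{y\in S}\ e^{-2Lt}\|x(t)-y\|^2
\qquad\text{and}\qquad
\min_{y}\ \big\{e^{at}V(y)+ke^{-2Lt}\|x(t)-y\|^2\big\}
\]
are nonincreasing, by differentiating in $t$ with the minimizer held fixed. This settles invariance, and the Lyapunov inequality follows as $k\to\infty$. There is no Clarke calculus, measurable selection, lifted system or approximation of $W$. A minimizer in the second problem always supplies an ordinary proximal subgradient of $V$, so horizontal normals never arise. Hence the singular condition in \cite[Theorem 5.5]{AHN} can be dropped; in \cite[Corollary 5.6]{AHN} this was shown when the minimal section of $A$ is locally bounded on $\dom V$. For necessity, an explicit formula replaces the selection theorem. The only result on evolution equations that we quote is Br\'ezis's classical existence theorem, which \cite{AHN} also uses, and we need it only for necessity.

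Several ideas are borrowed. Holding a nearest point fixed is the device of Bony \cite{Bon}; see also Redheffer \cite{Re}. Inf-convolution with an exponential weight in time comes from the Barron--Jensen theory of semicontinuous viscosity solutions \cite{BJ}, as presented by Barles \cite{Ba}, and inf-convolutions of Lyapunov functions appear in \cite{CLSS}. Our selection formula is a variant of the Steiner point construction \cite[Chapter 9]{AF}. The monotonicity estimate in Lemma \ref{est}, the derivation of the necessary conditions from a selection, and the elementary implications among the criteria follow \cite{AHN}. That paper also deduces a weak invariance criterion from a viability theorem in \cite{DRW}. It is independent of the two theorems above, and we do not revisit it.

Section 2 fixes the notation. Section 3 proves the two facts about solutions that we need. Invariant sets are treated in Section 4 and Lyapunov pairs in Section 5; neither of these sections depends on the other.

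\section{Notation and main tools}

We write $\B_r$ for the closed ball of radius $r$ about the origin. For a nonempty closed set $S$, we denote by $d_S$ its distance function, by $\Pi_S(x)$ the set of its points nearest to $x$, and by $\mathrm I_S$ the function equal to $0$ on $S$ and to $+\infty$ elsewhere. We put $\|S\|:=\sup_{s\in S}\|s\|$. If $S$ is convex, then $\Pi_S$ is single-valued and nonexpansive, and $d_S^2$ is $C^1$ with gradient $2(\mathrm{Id}-\Pi_S)$.

Let $V:\R^n\to\R\cup\{+\infty\}$ be lower semicontinuous (lsc), and let $x\in\dom V$, that is, $V(x)<+\infty$. The \emph{proximal subdifferential} $\partial_PV(x)$ consists of the vectors $\xi$ such that, for some $c\ge0$,
\[
V(z)\ge V(x)+\langle\xi,z-x\rangle-c\|z-x\|^2\qquad\text{for all $z$ near $x$}.
\]
Allowing an error $o(\|z-x\|)$ instead gives the \emph{Fr\'echet subdifferential} $\partial_FV(x)\supset\partial_PV(x)$. The corresponding normal cones are $\N_S^P:=\partial_P\mathrm I_S$ and $\N_S^F:=\partial_F\mathrm I_S$. The set of \emph{singular} proximal subgradients is
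\[
\partial_{P,\infty}V(x):=\{\xi:(\xi,0)\in\N^P_{\epi V}(x,V(x))\}.
\]
Expanding the square shows that, for $\lambda>0$, $u\in\R^n$ and $y\in\dom V$,
\begin{equation}\label{prox}
y\text{ locally minimizes }V+\lambda\|u-\cdot\|^2\quad\Longrightarrow\quad2\lambda(u-y)\in\partial_PV(y).
\end{equation}
In particular, $u-y\in\N_S^P(y)$ whenever $y\in\Pi_S(u)$.

The \emph{Bouligand cone} $\T_S^B(x)$ is the set of limits of $(x_i-x)/t_i$ with $x_i\in S$ and $t_i\downarrow0$. The \emph{contingent derivative} of $V$ is
\[
V'(x;w):=\liminf_{t\downarrow0,\ w'\to w}\frac{V(x+tw')-V(x)}t.
\]
The definitions give
\begin{align}
\langle\xi,w\rangle&\le V'(x;w)&&\text{for }\xi\in\partial_FV(x),\ w\in\R^n,\label{dual}\\
\langle\xi,w\rangle&\le0&&\text{for }\xi\in\N_S^F(x),\ w\in\overline{\mathrm{co}}\,\T_S^B(x).\label{polar}
\end{align}

The operator $A$ has a closed graph and closed convex values. For $x\in\dom A:=\{x:A(x)\ne\emptyset\}$, put $A^\circ(x):=\Pi_{A(x)}(0)$. Since the projection is nonexpansive,
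\begin{equation}\label{bound}
\|\Pi_{A(x)}(v)\|\le\|v\|+\|A^\circ(x)\|.
\end{equation}
The criteria are expressed through the Hamiltonian
\[
H(x,\xi):=\sup_{v\in F(x)}\ \inf_{x^*\in A(x)}\langle\xi,v-x^*\rangle\in[-\infty,+\infty),\qquad x\in\dom A,
\]
which is positively homogeneous in $\xi$.

By an \emph{arc} we mean a continuous function on $[0,T]$ or $[0,\infty)$ that is absolutely continuous on each compact subinterval not containing $0$. If a real arc $\varphi$ has $\varphi'\le0$ a.e.\ on $[0,t]$, then integrating over $[\varepsilon,t]$ and letting $\varepsilon\downarrow0$ gives $\varphi(t)-\varphi(0)=\int_0^t\varphi'\le0$. We differentiate minima by Fermat's rule: if $\varphi$ and $g$ are differentiable at an interior point $t$, then
\begin{equation}\label{touch}
\varphi\le g\ \text{ and }\ \varphi(t)=g(t)\quad\Longrightarrow\quad\varphi'(t)=g'(t).
\end{equation}

The last tool is the classical existence theorem of \cite[Chapter III]{Br}, which is recalled in this form in \cite[Section 3]{AHT2}.

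\begin{theorem}[Br\'ezis]\label{brezis}
Let $f:\R^n\to\R^n$ be Lipschitz and let $x_0\in\dom A$. There is a locally Lipschitz function $x:[0,\infty)\to\R^n$ such that $x(0)=x_0$ and $\dot x(t)\in f(x(t))-A(x(t))$ a.e. Its right derivative at $0$ exists and equals $f(x_0)-\Pi_{A(x_0)}(f(x_0))$.
\end{theorem}

\section{Solutions of the system}

We use the same notion of solution as \cite{AHN}.

\begin{definition}
A solution of \eqref{di} is an arc $x:[0,\infty)\to\R^n$ that satisfies \eqref{di}.
\end{definition}

The necessary conditions come from solutions with a prescribed initial velocity. To construct these, we average projections onto $F(x)$.

\begin{lemma}\label{sel}
Let $x_0\in\R^n$, $v\in F(x_0)$ and $r(x):=\|x-x_0\|$. The mapping
\[
f(x):=\frac1{\vol\B_1}\int_{\B_1}\Pi_{F(x)}\big(v+r(x)z\big)\,dz
\]
is Lipschitz, with $f(x_0)=v$ and $f(x)\in F(x)$ for all $x$.
\end{lemma}

\begin{proof}
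Clearly $f(x_0)=v$, and $f(x)\in F(x)$ because $F(x)$ is closed and convex. Put $h_z(x):=d_{F(x)}(v+r(x)z)$. For $x\ne x_0$ the integrand equals $v+r(x)z-\nabla_z\big(h_z(x)^2\big)/(2r(x))$, so the divergence theorem gives
\[
f(x)=v-\frac1{2\vol\B_1}\int_{\|z\|=1}\frac{h_z(x)^2}{r(x)}\,z\,d\sigma(z),
\]
where $\sigma$ is surface measure. This also holds at $x_0$ if we read $0/0$ as $0$.

For $\|z\|=1$, the function $h:=h_z$ is $(L+1)$-Lipschitz and vanishes at $x_0$. Hence $h=pr$ with $0\le p\le L+1$, and
\[
\frac{h(x)^2}{r(x)}-\frac{h(y)^2}{r(y)}
=\big(p(x)+p(y)\big)\big(h(x)-h(y)\big)-p(x)p(y)\big(r(x)-r(y)\big).
\]
So $h_z^2/r$ is $3(L+1)^2$-Lipschitz for every unit vector $z$, and $f$ is Lipschitz.
\end{proof}

\begin{proposition}\label{vel}
For every $x_0\in\dom A$ and $v\in F(x_0)$, some solution of \eqref{di} has right derivative $v-\Pi_{A(x_0)}(v)$ at $0$.
\end{proposition}

\begin{proof}
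Apply Theorem \ref{brezis} to the mapping $f$ of Lemma \ref{sel}.
\end{proof}

The sufficient conditions come from one estimate. Given a solution $x(\cdot)$, put
\[
q(t,y):=e^{-2Lt}\|x(t)-y\|^2.
\]

\begin{lemma}\label{est}
For almost every $t>0$ we have $x(t)\in\dom A$ and
\[
\frac{\partial q}{\partial t}(t,y)\le2e^{-2Lt}H(y,x(t)-y)\qquad\text{for all }y\in\dom A.
\]
\end{lemma}

\begin{proof}
Take any $t$ at which $\dot x(t)=v-x^*$ with $v\in F(x(t))$ and $x^*\in A(x(t))$. Let $y\in\dom A$ and $\xi:=x(t)-y$, and choose $v'\in F(y)$ with $\|v-v'\|\le L\|\xi\|$. For each $y^*\in A(y)$, monotonicity gives $\langle\xi,x^*\rangle\ge\langle\xi,y^*\rangle$. Therefore
\[
\tfrac12e^{2Lt}\,\frac{\partial q}{\partial t}(t,y)=\langle\xi,v-x^*\rangle-L\|\xi\|^2\le\langle\xi,v'-y^*\rangle.
\]
Now take the infimum over $y^*$.
\end{proof}

\section{Strong invariant sets}

\begin{definition}
A closed set $S\subset\overline{\dom A}$ is strong invariant if every solution of \eqref{di} with $x_0\in S$ remains in $S$ for all $t\ge0$.
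\end{definition}

The next statement is \cite[Theorem 4.5]{AHN}.

\begin{theorem}\label{inv}
Let $S\subset\overline{\dom A}$ be closed and satisfy \eqref{cond}. Let $\N_S$ be $\N_S^P$ or $\N_S^F$, and let $\T_S$ be $\T_S^B$ or $\overline{\mathrm{co}}\,\T_S^B$. The following are equivalent, where (ii)--(vi) are required for all $x\in S\cap\dom A$, $v\in F(x)$ and $\xi\in\N_S(x)$:
\begin{itemize}
\item[(i)] $S$ is strong invariant;
\item[(ii)] $v-\Pi_{A(x)}(v)\in\T_S(x)$;
\item[(iii)] $[v-A(x)]\cap\T_S(x)\ne\emptyset$;
\item[(iv)] $\langle\xi,v-\Pi_{A(x)}(v)\rangle\le0$;
\item[(v)] $H(x,\xi)\le0$;
\item[(vi)] $\inf\big\{\langle\xi,v-x^*\rangle:x^*\in A(x)\cap\B_{\|F(x)\|+\|A^\circ(x)\|}\big\}\le0$.
\end{itemize}
\end{theorem}

\begin{proof}
Under (i), the solution given by Proposition \ref{vel} stays in $S$, so its initial velocity lies in the Bouligand cone. This gives (ii). The implications (ii)$\Rightarrow$(iii) and (vi)$\Rightarrow$(v) are immediate, (ii)$\Rightarrow$(iv) and (iii)$\Rightarrow$(v) follow from \eqref{polar}, and (iv)$\Rightarrow$(vi) follows from \eqref{bound}.

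(v)$\Rightarrow$(i). Let $x(\cdot)$ be a solution with $x_0\in S$. Since $d_S$ is Lipschitz,
\[
\varphi(t):=\min_{y\in S}q(t,y)=e^{-2Lt}d_S^2(x(t))
\]
is an arc. Take $t>0$ at which $\varphi$ is differentiable and Lemma \ref{est} applies, and let $y\in\Pi_S(x(t))$. Then $y\in\dom A$ by \eqref{cond}, and $x(t)-y\in\N_S^P(y)$. Applying \eqref{touch} with $g=q(\cdot,y)$, we get
\[
\varphi'(t)=\frac{\partial q}{\partial t}(t,y)\le2e^{-2Lt}H(y,x(t)-y)\le0.
\]
Hence $0\le\varphi(t)\le\varphi(0)=0$, that is, $x(t)\in S$, for all $t\ge0$.
\end{proof}

\section{Strong $a$-Lyapunov pairs}

In this section $V,W:\R^n\to\R\cup\{+\infty\}$ are proper lsc functions, $W\ge0$, and $a\ge0$. We do not assume that $V$ is bounded below.

\begin{definition}
The pair $(V,W)$ is a strong $a$-Lyapunov pair if every solution of \eqref{di} satisfies
\begin{equation}\label{pair}
e^{at}V(x(t))+\int_0^tW(x(\tau))\,d\tau\le V(x_0)\qquad\text{for all }t\ge0.
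\end{equation}
\end{definition}

The equivalence of (i) and (iv) below is \cite[Theorem 5.5]{AHN}. We keep $W$ on the right of the inequalities so that $\infty-\infty$ never occurs.

\begin{theorem}\label{lyap}
Assume that $\dom V\subset\dom A$, and let $\partial$ be $\partial_P$ or $\partial_F$. The following are equivalent, where (ii)--(iv) are required for all $x\in\dom V$:
\begin{itemize}
\item[(i)] $(V,W)$ is a strong $a$-Lyapunov pair;
\item[(ii)] $V'(x;v-\Pi_{A(x)}(v))\le-aV(x)-W(x)$ for all $v\in F(x)$;
\item[(iii)] $H(x,\xi)\le-aV(x)-W(x)$ for all $\xi\in\partial V(x)$;
\item[(iv)] condition (iii) holds, and $H(x,\xi)\le0$ for all $\xi\in\partial_{P,\infty}V(x)$.
\end{itemize}
\end{theorem}

\begin{proof}
By \eqref{dual}, (ii) implies (iii), and trivially so does (iv).

(i)$\Rightarrow$(ii) and (iv). Let $x_0\in\dom V$, $v\in F(x_0)$ and $w:=v-\Pi_{A(x_0)}(v)$. Take the solution of Proposition \ref{vel}, so that $x(t)=x_0+tw+o(t)$. By \eqref{pair},
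\[
\frac{V(x(t))-V(x_0)}t\le\frac{e^{-at}-1}t\,V(x_0)-\frac{e^{-at}}t\int_0^tW(x(\tau))\,d\tau.
\]
As $W$ is lsc, letting $t\downarrow0$ gives (ii), and hence (iii). Also, the curve $(x(t),e^{-at}V(x_0))$ lies in $\epi V$ and has initial velocity $(w,-aV(x_0))$. So \eqref{polar} gives $\langle\xi,w\rangle\le0$ for all $\xi\in\partial_{P,\infty}V(x_0)$, and (iv) follows.

(iii)$\Rightarrow$(i). Fix $T>0$ and a solution $x(\cdot)$. We may assume that $V(x_0)<+\infty$. The set $K:=x([0,T])+\B_1$ is compact, so $V$ is bounded below on it. For integers $k\ge1$ and $t\in[0,T]$, put
\[
\varphi_k(t):=\min_{y\in K}\big\{e^{at}V(y)+k\,q(t,y)\big\},
\]
and let $y_k(t)$ be any minimizer; it need not be measurable in $t$. Comparison with $y=x_0$ shows that $\varphi_k(0)\le V(x_0)$ and that $V(y_k(\cdot))$ is bounded on $[0,T]$. Using $y_k(s)$ as a competitor at time $t$, and conversely, we get a constant $C_k$ such that
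\[
|\varphi_k(t)-\varphi_k(s)|\le C_k\big(|t-s|+\|x(t)-x(s)\|\big).
\]
Thus $\varphi_k$ is an arc.

Let $\mu\in\R$ be a lower bound for $e^{at}V(y)$ on $[0,T]\times K$, and take $k>c:=e^{2LT}(V(x_0)+1-\mu)$. At every $t$ with $\varphi_k(t)\le V(x_0)+1$ we have
\begin{equation}\label{near}
\|x(t)-y_k(t)\|^2\le c/k<1.
\end{equation}
Then $y:=y_k(t)\in\dom V$ is an interior point of $K$, and \eqref{prox} gives
\[
\xi:=2ke^{-(a+2L)t}(x(t)-y)\in\partial_PV(y).
\]
For almost every such $t$, we apply \eqref{touch}, Lemma \ref{est} and (iii) in turn:
\begin{equation}\label{decay}
\begin{split}
\varphi_k'(t)&=ae^{at}V(y)+k\,\frac{\partial q}{\partial t}(t,y)\\
&\le e^{at}\big(aV(y)+H(y,\xi)\big)\le-e^{at}W(y_k(t))\le0.
\end{split}
\end{equation}
So $\varphi_k$ never reaches $V(x_0)+1$, since it starts below this value and would be nonincreasing until it first reached it. Hence \eqref{near} holds everywhere on $[0,T]$ and \eqref{decay} holds almost everywhere. Since $q\ge0$,
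\[
e^{aT}V(y_k(T))+\int_0^T(-\varphi_k')\,dt\le\varphi_k(T)+\int_0^T(-\varphi_k')\,dt=\varphi_k(0)\le V(x_0).
\]

Now let $k\to\infty$. By \eqref{near}, $y_k(t)\to x(t)$ for every $t$. Since $W$ is lsc, \eqref{decay} gives $\liminf_k(-\varphi_k'(t))\ge e^{at}W(x(t))$ a.e. The lower semicontinuity of $V$ and Fatou's lemma, applied to $-\varphi_k'\ge0$, yield
\[
e^{aT}V(x(T))+\int_0^Te^{at}W(x(t))\,dt\le V(x_0).
\]
This implies \eqref{pair}, because $e^{at}W\ge W$.
\end{proof}

The remaining criteria of \cite[Corollary 5.6]{AHN} follow quickly. The \emph{limiting subdifferential} $\partial_LV(x)$ is the set of limits of $\xi_i\in\partial_PV(x_i)$ with $x_i\to x$ and $V(x_i)\to V(x)$. For $x\in\dom V\subset\dom A$, put
\[
\mathfrak m(x):=\limsup_{y\to x,\ y\in\dom V}\|A^\circ(y)\|,\qquad
A_{\mathfrak m}(x):=A(x)\cap\B_{\|F(x)\|+\mathfrak m(x)},
\]
where $y=x$ is allowed in the upper limit.

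\begin{corollary}
Assume that $\dom V\subset\dom A$ and that $\mathfrak m$ is finite on $\dom V$. Let $\partial$ be $\partial_P$, $\partial_F$ or $\partial_L$. Each of the following conditions, required for all $x\in\dom V$ and $v\in F(x)$, holds if and only if $(V,W)$ is a strong $a$-Lyapunov pair:
\begin{itemize}
\item[(a)] $\inf_{x^*\in A_{\mathfrak m}(x)}V'(x;v-x^*)\le-aV(x)-W(x)$;
\item[(b)] $\inf_{x^*\in A_{\mathfrak m}(x)}\langle\xi,v-x^*\rangle\le-aV(x)-W(x)$ for all $\xi\in\partial V(x)$.
\end{itemize}
\end{corollary}

\begin{proof}
Condition (ii) of Theorem \ref{lyap} implies (a) by \eqref{bound}, and (a) implies (b) for $\partial_P$ and $\partial_F$ by \eqref{dual}. Every version of (b) implies condition (iii) of that theorem for $\partial_P$. It remains to derive (b) for $\partial_L$ from (ii).

Take $x_i\to x$ and $\xi_i\to\xi$ as in the definition of $\partial_LV(x)$, and choose $v_i\in F(x_i)$ with $v_i\to v$. By \eqref{bound} and the closedness of the graph of $A$, a subsequence of $x_i^*:=\Pi_{A(x_i)}(v_i)$ converges to some $x^*\in A_{\mathfrak m}(x)$. By (ii) and \eqref{dual},
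\[
\langle\xi_i,v_i-x_i^*\rangle\le-aV(x_i)-W(x_i).
\]
Since $W$ is lsc, this inequality passes to the limit.
\end{proof}

\end{document}
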